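\documentclass{amsart}
\title{A Diagonal Proof of the Divergence of Expected Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{titlepage}
\maketitle
\end{titlepage}

\section{Abstract}

An agent interacts with an unknown environment. Its prior gives each computable environment a probability with a positive lower bound that can be computed from the environment's program. De Blanc (2009) showed that if the agent's utility function is computably unbounded from above, then every policy has infinite or undefined expected utility. His proof goes through a Busy Beaver function and the Recursion Theorem. We give a short proof that uses neither. For each $m$, one diagonal substitution produces a single environment that contributes more than $m$ to the expectation.

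\section{AI Formalism}

We use the model of de Blanc (2009), which describes agents in the style of AIXI (Hutter, 2007). Fix nonempty sets $Y, X \subseteq \mathbb{N} = \{0,1,2,\dots\}$ of actions and perceptions. An \emph{environment} is a function $q: Y^* \to X$, and a \emph{policy} is any function $p: Y^* \times X^* \to Y$. In cycle $t = 1, 2, \dots$ they produce
\[
	y_t = p(y_1^{t-1}, x_1^{t-1}), \qquad x_t = q(y_1^t),
\]
where $s_1^t$ stands for $(s_1, \dots, s_t)$. The agent's prior is a probability space $(\Omega, F, P)$ of environments, and its utility function is a map $U$ from infinite perception sequences to $\mathbb{R}$.

Throughout, we fix a history $y_1^n, x_1^n$, with $n \ge 0$. Let $D$ be the set of perception sequences that begin with $x_1^n$, and let
\[
	A = \{q \in \Omega : q(y_1^t) = x_t \text{ for } 1 \le t \le n\}
\]
be the set of environments that fit the history. Let $W_p(q) \in D$ consist of $x_1^n$ followed by the perceptions that $p$ and $q$ generate from cycle $n+1$ on. The \emph{expected utility} of $p$ is
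\[
	E(Z \mid A), \qquad \text{where } Z(q) = U(W_p(q)).
\]
As usual, this means $E(Z^+ \mid A) - E(Z^- \mid A)$, where $Z^{\pm} = \max(\pm Z, 0)$, and it is undefined when both terms are infinite. It is also undefined unless $A$ is an event of positive probability on which $Z$ is measurable. In that case our results hold trivially, so we set it aside.

We say that $q$ \emph{recites} the sequence $d$ if $q(\gamma) = d_{|\gamma|}$ for every action string $\gamma$. (To cover the empty string, put $d_0 = d_1$.) Such an environment ignores what the agent does. Hence, if $q \in \Omega$ recites some $d \in D$, then $q \in A$ and $W_p(q) = d$ for every $p$.

\section{Assumptions about the Hypothesis Space}

Let $\phi_0, \phi_1, \dots$ be a G\"odel numbering (Rogers, 1958) of the computable partial functions from $Y^*$ to $X$. This means three things. Every such function appears in the list. The map $(i, \gamma) \mapsto \phi_i(\gamma)$ is computable. Finally, parameters can be written into programs: for each computable partial $g: \mathbb{N} \times Y^* \to X$ there is a computable total $G$ with $\phi_{G(k)} = g(k, \cdot)$.

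De Blanc (2009) lists the first two properties among his hypotheses. He assumes the third during his proof, when he takes his map on indices to be computable, and his earlier paper (de Blanc, 2007) asks for a G\"odel numbering explicitly. Section 6 shows that the third property cannot be omitted, and that we need no more of it than he does.

The assumption on the prior is also his. Each total $\phi_i$ belongs to $\Omega$, with $\{\phi_i\} \in F$, and there is a computable total $\rho: \mathbb{N} \to \mathbb{Q}$ such that
\begin{equation}
	\label{prior}
	0 < \rho(i) \le P(\{\phi_i\}) \qquad \text{whenever } \phi_i \text{ is total.}
\end{equation}
At other indices $\rho$ is unrestricted, and may be zero or negative.

\section{Assumptions about the Utility Function}

Write $D^p$ for the set of finite prefixes of members of $D$. These are the prefixes of $x_1^n$ and its extensions in $X^*$. They can be listed by an algorithm, since $X$ can: it is the set of values that the $\phi_i$ take on the empty string.

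\begin{definition}[de Blanc, 2009]
	\label{unbounded}
	We call $U$ \emph{computably unbounded from above} on $D$ if some computable partial function $U_L: D^p \to \mathbb{Z}$ takes arbitrarily large values, and satisfies $U_L(s) \le U(d)$ whenever $U_L(s)$ is defined and $s$ is a prefix of $d \in D$. We call $U$ \emph{computably unbounded from below} on $D$ if this holds for $-U$.
\end{definition}

The function $U$ itself need not be computable.

\section{Results}

\begin{theorem}[de Blanc, 2009]
	\label{main}
	Let $U$ be computably unbounded from above on $D$. Then the expected utility of every policy is $+\infty$ or undefined.
\end{theorem}

\begin{proof}
	Fix $c \in X$. Given $r \in \mathbb{N}$, run $U_L$ on all strings of $D^p$ in parallel until some $s$ gives $U_L(s) > r$. Let $H(r)$ be the longer of $s$ and $x_1^n$, followed by $c, c, c, \dots$. By Definition \ref{unbounded} the search ends, $H(r) \in D$, and $U(H(r)) > r$.

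	Let $\theta_k$ be the partial function from $\mathbb{N}$ to $\mathbb{N}$ computed by the $k$th Turing machine. As $\phi$ is a G\"odel numbering, there is a computable total $G$ with
	\begin{equation}
		\label{G}
		\phi_{G(k)}(\gamma) = H(\theta_k(k))_{|\gamma|}.
	\end{equation}
	Take any integer $m \ge 1$. Since $\rho$ and $G$ are computable and total, some machine $e$ computes the total function
	\begin{equation}
		\label{e}
		\theta_e(k) =
		\begin{cases}
			\lceil m / \rho(G(k)) \rceil & \text{if } \rho(G(k)) > 0, \\
			0 & \text{otherwise.}
		\end{cases}
	\end{equation}

	Now put $k = e$. Because $\theta_e(e)$ is defined, $q = \phi_{G(e)}$ is total, so (\ref{prior}) gives $P(\{q\}) \ge \rho(G(e)) > 0$. Because $q$ recites $H(\theta_e(e))$, we have $q \in A$ and $Z(q) > \theta_e(e) \ge m / \rho(G(e))$. Therefore
	\[
		E(Z^+ \mid A) \ge \frac{Z(q) \, P(\{q\})}{P(A)} \ge Z(q) \, \rho(G(e)) > m.
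	\]
	As $m$ was arbitrary, $E(Z^+ \mid A) = +\infty$.
\end{proof}

De Blanc's two corollaries follow just as they do in his paper.

\begin{corollary}
	\label{below}
	Let $U$ be computably unbounded from below on $D$. Then the expected utility of every policy is $-\infty$ or undefined.
\end{corollary}

\begin{proof}
	Apply Theorem \ref{main} to $-U$.
\end{proof}

\begin{corollary}
	Let $U$ be computably unbounded in both directions on $D$. Then no policy has a defined expected utility.
\end{corollary}

\begin{proof}
	A defined value would be $+\infty$ by Theorem \ref{main} and $-\infty$ by Corollary \ref{below}.
\end{proof}

\section{Discussion}

The only earlier proof of Theorem \ref{main} that we know is that of de Blanc (2009), which adapts his argument for a single action (de Blanc, 2007). We have taken two ideas from it: the search $H$, and environments that recite the result of the search. His $k$th environment recites $H(\theta_k(0))$. To find ones whose utility outweighs their improbability, he introduces the function $B(j) = \max_{k \le j} \theta_k(0)$, a version of the Busy Beaver function (Rad\'o, 1962). He proves by contradiction, using the Recursion Theorem, that $B$ exceeds each computable total function infinitely often. He then selects machines attaining the maxima, bounds the reciprocal probabilities of their environments by a monotone computable function, and compares that function with $B$. Lastly he splits a series off from the expectation and finds infinitely many terms of size at least $1$ in it.

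Replacing $\theta_k(0)$ by $\theta_k(k)$ makes all of those steps unnecessary. Machine $e$ is handed its own number, so it can compute the lower bound on its environment's probability and ask for enough utility to make up for it. No growth rates have to be compared. For each $m$ the witness is an explicit program, and the same program works for every policy.

The self-application $\theta_k(k)$ is the classical diagonal device (Turing, 1936), which also underlies the Recursion Theorem (Kleene, 1938). A reader who prefers to quote that theorem can merge (\ref{G}) and (\ref{e}) into one step: choose $i$ so that $\phi_i$ recites $H(\lceil m/\rho(i) \rceil)$ if $\rho(i) > 0$, and $H(0)$ otherwise. The tactic of learning the victim's probability first and naming the reward afterwards is that of Pascal's mugger (Bostrom, 2009). Tadaki (2008, Theorem 6) gives short proofs that some related sums diverge for universal probabilities. Those proofs use the fact that a universal probability dominates every lower semicomputable semimeasure, which is not assumed of $P$ here.

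We used the third property of G\"odel numberings only in (\ref{G}), and the one instance that de Blanc assumes is enough for this. Suppose $G_0$ is computable and total, and $\phi_{G_0(k)}(\gamma) = H(\theta_k(0))_{|\gamma|}$. From $k$ we can compute the number $\delta(k)$ of a machine that ignores its input and runs machine $k$ on $k$. Then $G = G_0 \circ \delta$ satisfies (\ref{G}).

With no such assumption the theorem would be false. Take $X = \mathbb{N}$, $Y = \{0\}$, $n = 0$ and $U(x) = x_1$, which satisfies Definition \ref{unbounded} with $U_L(s) = s_1$. Let $a$ be the action string of length one, $\psi$ a G\"odel numbering, and $\langle j, k \rangle$ a computable pairing bijection. Let $\phi_{\langle j, k \rangle}$ agree with $\psi_j$ except at $a$, where it equals $k - 1$ if $k \ge 1$ and is undefined if $k = 0$. This list has the first two properties of a G\"odel numbering. Let $\Omega$ be the set of its total members, let $F = 2^\Omega$, and set
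\[
	\rho(\langle j, k \rangle) = 2^{-j-k-2}, \qquad
	S = \sum_{i :\, \phi_i \in \Omega} \rho(i), \qquad
	P(\{q\}) = \frac{1}{S} \sum_{i :\, \phi_i = q} \rho(i).
\]
Then $0 < S \le 1$, so (\ref{prior}) holds. Yet the expected utility is finite:
\[
	0 \le \sum_{q \in \Omega} q(a) \, P(\{q\}) \le \frac{1}{S} \sum_{j, k \ge 0} k \, 2^{-j-k-2} = \frac{1}{S}.
\]

\end{document}
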